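\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Hierarchical Target Assignment in the Unit Square:
A Short Proof of the Distance Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ robots and $n$ known targets, placed independently and
uniformly in the unit square and matched level by level through nested
partitions into equal squares. Yu, Chung, and Voulgaris bounded the expected
total distance of this strategy by invoking the $O(\sqrt{n\log n})$ matching
theorem of Ajtai, Koml\'os, and Tusn\'ady (AKT). We prove their bound from
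first principles, with an explicit constant. The core is a new proof of the AKT
upper bound for uniform points. It cuts each sample at an order statistic and
uses only the mean and variance of that statistic. It needs no duality, Fourier
analysis, smoothing, or chaining.

We also include a short version of the classical lower bound argument, so that
the constant approximation ratio of fixed hierarchies follows without citing
any matching theorem.
\end{abstract}

\section{Introduction}
In this paper, we revisit the distance guarantee for hierarchical target
assignment due to Yu, Chung, and Voulgaris \cite{YCV}. Robots and targets, $n$
of each, are independent and uniform in the unit square. They are first matched
inside small squares, and those left over are matched inside successively
larger ones. Suppose that there are $h\ge2$ nested partitions, the $i$th
consisting of $m_i$ equal squares, with $m_1=1$. Theorem~16 of \cite{YCV}
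states that the total distance $D_n$ satisfies
\begin{equation}\label{eq:ycv}
\E[D_n]\le C\sqrt{n\log n}+\sum_{i=1}^{h-1}\sqrt{\frac{nm_{i+1}}{m_i}}
\end{equation}
for an absolute constant $C$. We take this as the main theorem of \cite{YCV},
since the guarantees for all of its hierarchical strategies are derived from
it. The connectivity results of that paper are a separate matter, to which we
return briefly in Section~\ref{sec:con}.

The sum in \eqref{eq:ycv} comes from a simple count. The difficulty is in the
first term, for which \cite{YCV} cites the AKT theorem \cite{AKT} in the
expectation form of Talagrand \cite{Tal92}. That theorem has several proofs.
The original one fixes a dyadic partition and deforms each cell according to
the numbers of points in its halves. In the recent account by Mattesini and
Otto \cite{MO}, this involves cross terms between scales, fourth and inverse
moments of binomial variables, and a passage from fractional to integral
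matchings. Other proofs use majorizing measures \cite{Tal94} or partial
differential equations \cite{AST}. The simplest proof known to us is that of
Bobkov and Ledoux \cite{BL}. It passes to the dual problem on Lipschitz
functions, transfers it to a torus, applies Parseval's identity, smooths with
the heat kernel, and estimates a lattice sum. It bounds the expected optimal
distance by $10\sqrt{n(1+\log n)}$, and it applies to any common distribution
on the square. Sharp asymptotics have lately been obtained by much longer
arguments \cite{AGGT,Xu}.

Our argument is also related to three other lines of work. Matching two sets by
splitting both at their medians, as in a $k$-d tree \cite{Ben}, is a known
algorithm; see Nurbekyan, Iannantuono, and Oberman \cite{NIO}. Subadditivity
over fixed cells is a standard tool in random matching \cite{BB,GT}, where the
work lies in repairing the unequal counts in the cells. On the line, the
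expected squared cost is classically computed from the variances of order
statistics \cite{BL1}.

Our contribution is an inequality that joins these ideas. Let $F(R)$ be the
expected optimal squared cost for two independent uniform samples of $N-1$
points in a rectangle $R$ of integer area $N$. If $R$ is cut into two
rectangles of integer areas, then
\[
F(R)\le F(R_1)+F(R_2)+\tfrac16\,\mathrm{diam}(R)^2 .
\]
We are not aware of an earlier occurrence of this inequality. Its proof is one
variance computation, and repeated halving turns it into the AKT upper bound
for uniform samples, in the form $0.9\sqrt{n\log(2n)}$ for every $n$. We deduce
\eqref{eq:ycv} with $C=1.3$, for every $n$ and every nested hierarchy.

Section~\ref{sec:prelim} recalls the facts about order statistics that we use,
and Section~\ref{sec:form} defines the strategy. Section~\ref{sec:hier}
contains the entire proof of \eqref{eq:ycv}. Section~\ref{sec:near} derives the
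constant approximation ratio, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $Q=[0,1]^2$, $|\cdot|$ for the Euclidean norm, and $\log$ for the
natural logarithm. For a random variable $Z$, let $\|Z\|=(\E[Z^2])^{1/2}$. A
\emph{uniform sample} of a region is a set of independent uniform points in it.
The \emph{squared cost} of a matching is the sum of the squared distances
between matched points.

\begin{lemma}[Order Statistics {\cite[Chs.~2, 3]{DN}}]\label{l:os}
Let $N=N_1+N_2$ with $N_1,N_2$ positive integers, and let $p=N_1/N$. Let $U$ be
the $N_1$th smallest point of a uniform sample of $N-1$ points of $[0,1]$. Then
\[
\E[U]=p,\qquad \Var(U)=\frac{p(1-p)}{N+1}.
\]
Given $U$, the $N_1-1$ smaller points and the $N_2-1$ larger points are
independent uniform samples of $[0,U]$ and $[U,1]$.
\end{lemma}

Both statements hold because the sorted sample has constant density. In
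particular, $U$ has the beta density proportional to $u^{N_1-1}(1-u)^{N_2-1}$.

\section{Target Assignment with Region-Based Communication}\label{sec:form}
The robots $x_1,\dots,x_n$ and the targets $y_1,\dots,y_n$ are independent
uniform points of $Q$, and every robot knows all the targets. The least
possible total distance is
\[
D_n^*=\min_\sigma\sum_{k=1}^n|x_k-y_{\sigma(k)}|,
\]
where $\sigma$ ranges over permutations. At \emph{hierarchy} $i\in\{1,\dots,h\}$,
the square $Q$ is divided into $m_i$ equal squares, and robots communicate
within these squares. We assume that $m_1=1$ and that each square at hierarchy
$i+1$ lies in a square at hierarchy $i$. The following is Strategy~2 of
\cite{YCV}.

\medskip\noindent{\bf Strategy} ({\sc Hierarchical Divide-and-Conquer}).
For $i=h,h-1,\dots,1$, do the following in each square at hierarchy $i$. Let
$k$ be the smaller of the numbers of unmatched robots and unmatched targets in
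the square. Take the first $k$ of each, in order of their labels, and match
them with minimum total distance.

\medskip
Each robot moves to its target in a straight line, and $D_n$ is the total
distance traveled.

\section{Hierarchical Strategies: The Distance Guarantee}\label{sec:hier}

\subsection{Matching within a Single Region}
For a rectangle $R$ whose area is a positive integer $N$, let $F(R)$ be the
expected minimum squared cost of a perfect matching between $N-1$ robots and
$N-1$ targets, all independent and uniform in $R$. Thus $F(R)=0$ when $N=1$.
With this normalization, a cut into two rectangles of integer areas leaves
exactly one robot and one target to spare. We use these two points to locate
the cut.

\begin{lemma}\label{l:cut}
Suppose that a line parallel to a side of $R$ divides it into rectangles
$R_1,R_2$ of positive integer areas. Then
\[
F(R)\le F(R_1)+F(R_2)+\tfrac16\,\mathrm{diam}(R)^2 .
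\]
\end{lemma}
\noindent{\sc Proof.} Let $R=[0,w]\times[0,\ell]$ and
$R_1=[0,pw]\times[0,\ell]$. Denote the areas by $N=N_1+N_2$, so that $p=N_1/N$.
Call the $N_1$th robot from the left and the $N_1$th target from the left the
\emph{pivots}, and let $wU$ and $wV$ be their abscissas. By Lemma~\ref{l:os},
$U$ and $V$ are independent, with mean $p$ and variance $v=p(1-p)/(N+1)$.

Rescale the part of $R$ to the left of the robot pivot horizontally onto $R_1$,
and the part to its right onto $R_2$, carrying the robots along. Do the same
for the targets, using the target pivot. By Lemma~\ref{l:os}, this gives
independent uniform samples of $N_j-1$ robots and $N_j-1$ targets in each
$R_j$, and \emph{these rescaled samples are independent of $(U,V)$}. Match them
optimally in $R_1$ and in $R_2$, at expected squared cost $F(R_1)+F(R_2)$. Use
the same pairs for the original points, and match the two pivots to each other.

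Consider a pair in $R_1$ with rescaled abscissas $pws$ and $pwt$. Its original
abscissas are $wUs$ and $wVt$. Averaging over $(U,V)$ with the rescaled samples
held fixed gives
\begin{equation}\label{eq:key}
\E_{U,V}\big[(wUs-wVt)^2\big]=(pws-pwt)^2+vw^2(s^2+t^2).
\end{equation}
The ordinates are unchanged. So undoing the rescaling costs, on average, an
extra $vw^2s^2$ for the robot and $vw^2t^2$ for the target, \emph{regardless of
which points were paired}. The same holds in $R_2$, with abscissas measured
from the right side and $1-U,1-V,1-p$ in place of $U,V,p$.

There are $2(N-2)$ rescaled points. Their relative abscissas $s,t$ form uniform
samples of $[0,1]$, with mean square $1/3$. The pivots have independent uniform
ordinates, so their expected squared distance is $2vw^2+\ell^2/6$. Hence the
expected squared cost of our matching exceeds $F(R_1)+F(R_2)$ by
\[
\frac{2(N-2)}{3}\,vw^2+2vw^2+\frac{\ell^2}{6}
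=\frac{2p(1-p)}{3}\,w^2+\frac{\ell^2}{6}\le\frac{w^2+\ell^2}{6}.
\]
\qed

We now iterate Lemma~\ref{l:cut}. Put
\[
L_n=\tfrac59\lceil\log_2(n+1)\rceil ,
\]
so that $L_n\le\frac59\log_2(2n)\le0.81\log(2n)$ for $n\ge1$.

\begin{lemma}\label{l:akt}
For $n$ robots and $n$ targets, independent and uniform in $Q$, the expected
minimum squared cost of a perfect matching is at most $L_n$.
\end{lemma}
\noindent{\sc Proof.} Dilate $Q$ to a square $R$ of area $N=n+1$. We must show
that $F(R)\le NL_n$. Call a rectangle \emph{fat} if the ratio of its longer
side to its shorter side is at most $3$. A fat rectangle of area $A$ has
$\frac16\mathrm{diam}^2\le\frac16(3+\frac13)A=\frac59A$. If $A\ge2$ is an
integer, cut its longer side to obtain pieces of areas $\lfloor A/2\rfloor$ and
$\lceil A/2\rceil$. That side is multiplied by a factor in $[\frac13,\frac23]$,
so both pieces are fat.

Starting from $R$, cut every piece of area at least $2$ in this way, and
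repeat. After $\lceil\log_2N\rceil$ rounds, all pieces have area $1$ and hence
$F=0$. The error terms of Lemma~\ref{l:cut} add up to at most $\frac59N$ in
each round. \qed

{\bf Remark.} By the Cauchy--Schwarz inequality, Lemma~\ref{l:akt} gives
$\E[D_n^*]\le\sqrt{nL_n}\le0.9\sqrt{n\log(2n)}$, which is the AKT upper bound.
The earlier subdivision proofs fix the cut and let the counts fluctuate. Here
the counts are fixed and the cut fluctuates. Its position is independent of the
rescaled subproblems, which is why \eqref{eq:key} has no cross term and no
points are left over.

\subsection{Matching across Hierarchies}
\begin{theorem}\label{t:main}
Let $n$ robots and $n$ targets be independent and uniform in $Q$. For any
$n,h\ge1$ and any nested partitions into $1=m_1\le\dots\le m_h$ equal squares,
the strategy of Section~\ref{sec:form} satisfies
\begin{equation}\label{eq:main}
\E[D_n]\le\|D_n\|\le\sqrt{nL_n}+\sum_{i=1}^{h-1}\sqrt{\frac{nm_{i+1}}{m_i}}.
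\end{equation}
In particular, for $h\ge2$, \eqref{eq:ycv} holds with $C=1.3$.
\end{theorem}
\noindent{\sc Proof.} Let $D^{(i)}$ be the total distance of the pairs formed
at hierarchy $i$, so that $\|D_n\|\le\sum_i\|D^{(i)}\|$.

For $i=h$, condition on which square at hierarchy $h$ contains each robot and
each target. This determines the labels selected in every square, and the
selected points are independent and uniform there. By Lemma~\ref{l:akt} and
scaling, they can be matched at expected squared cost at most $L_n/m_h$ per
square. Together these matchings have at most $n$ pairs and a squared cost $M$
with $\E[M]\le L_n$. The strategy minimizes total distance on the same points,
so $D^{(h)}\le\sqrt{nM}$ by Cauchy--Schwarz. Thus $\|D^{(h)}\|\le\sqrt{nL_n}$.

For $i<h$, we count leftover robots as in \cite{YCV}. Put $m=m_{i+1}$. For a
square $q$ at hierarchy $i+1$, let
$S_q=\sum_k(\mathbf 1_q(x_k)-\mathbf 1_q(y_k))$. The summands are independent
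and centered, so $\E[S_q^2]\le2n/m$. By nesting, every pair formed before
hierarchy $i$ lies within one such square. Hence $q$ passes on $\max(S_q,0)$
unmatched robots. Since $\sum_qS_q=0$, their total number is
$W=\frac12\sum_q|S_q|$, and
\[
\|W\|\le\frac m2\sqrt{\frac{2n}{m}}=\sqrt{\frac{nm}{2}}.
\]
A robot matched at hierarchy $i$ travels at most $\sqrt{2/m_i}$. Therefore
$\|D^{(i)}\|\le\sqrt{nm_{i+1}/m_i}$, which proves \eqref{eq:main}.

Finally, $L_n\le1.62\log n<1.3^2\log n$ for $n\ge2$. For $n=1$, we have
$\E[D_1]\le\|D_1\|=1/\sqrt3$, while the sum in \eqref{eq:ycv} is at least $1$.
\qed

{\bf Remark.} Selection by label was used only at hierarchy $h$. Any other
rule, even one that looks at positions, replaces at most $|S_q|$ selected
points in each square $q$ at that hierarchy. This adds at most
$\sqrt{2/m_h}\,\|\sum_q|S_q|\|\le2\sqrt n$ to \eqref{eq:main}.

\section{Near Optimality}\label{sec:near}
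To turn Theorem~\ref{t:main} into an approximation ratio, as in
\cite[Corollary~17]{YCV}, one needs the AKT lower bound. We prove it here for
completeness. The idea is to add signed bumps at every scale and to stop where
the slope becomes too large. It is due to \cite{AKT}; see also the martingale
treatment in \cite{HMO}. We use piecewise affine bumps, for which the stopping
rule is easy to control.

\begin{lemma}\label{l:lower}
For independent uniform robots and targets in $Q$,
$\E[D_n^*]=\Omega(\sqrt{n\log n})$.
\end{lemma}
\noindent{\sc Proof.} Fix an equilateral triangle $\Delta\subset Q$ of side
$1$. Let $\mathcal T_j$ be its subdivision into $9^j$ equilateral triangles of
side $3^{-j}$. For $T\in\mathcal T_j$, the six triangles of $\mathcal T_{j+1}$
that meet at the center of $T$ form a regular hexagon. Let $\varphi_T$ be the
distance to the complement of this hexagon. It is affine with slope $1$ on each
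of the six triangles and zero elsewhere. Also $0\le\varphi_T\le3^{-j}$,
$\int_T\nabla\varphi_T=0$, and $\int\varphi_T^2=a\,81^{-j}$ for an absolute
constant $a>0$. Assume $an\ge1$, and let $K=\lfloor\log_9(an)\rfloor+1$.

For $j<K$ and $T\in\mathcal T_j$, put
$Z_T=\sum_k(\varphi_T(x_k)-\varphi_T(y_k))$. Its variance $\tau_j^2$ depends
only on $j$. As $T$ covers less than half of $Q$, we have
$\Var(\varphi_T(x_1))\ge\frac12\int\varphi_T^2$. Hence
$\tau_j^2\ge an\,81^{-j}\ge9^{-j}$. The summands of $Z_T$ are independent,
centered, and bounded by $3^{-j}$, so
$\E[Z_T^4]\le9^{-j}\tau_j^2+3\tau_j^4\le4\tau_j^4$. H\"older's inequality
$\E[Z_T^2]^3\le\E[|Z_T|]^2\,\E[Z_T^4]$ then gives $\E[|Z_T|]\ge\tau_j/2$.

Set $f_0=0$. Given a function $f_j$ that is affine on each $T\in\mathcal T_j$,
call $T$ \emph{active} if $|\nabla f_j|\le4\sqrt K$ on $T$, and define
\[
f_{j+1}=f_j+\sum_{T\in\mathcal T_j\text{ active}}\mathrm{sgn}(Z_T)\,\varphi_T .
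\]
By induction, every $f_j$ is Lipschitz with constant $4\sqrt K+1\le5\sqrt K$.
Since $\nabla f_j$ is constant on $T$ and $\int_T\nabla\varphi_T=0$, each step
raises the average of $|\nabla f_j|^2$ over $\Delta$ by at most $1$. By
Markov's inequality, for every outcome and every $j<K$, at most $9^j/16$
triangles of $\mathcal T_j$ are inactive. The Lipschitz bound and
Cauchy--Schwarz now yield
\begin{align*}
5\sqrt K\,D_n^*&\ge\sum_k\big(f_K(x_k)-f_K(y_k)\big)
=\sum_{j<K}\ \sum_{T\in\mathcal T_j\text{ active}}|Z_T|\\
&\ge\sum_{j<K}\Big[\sum_{T\in\mathcal T_j}|Z_T|
-\frac{3^j}{4}\Big(\sum_{T\in\mathcal T_j}Z_T^2\Big)^{1/2}\Big].
\end{align*}
Each bracket has expectation at least
$9^j\tau_j(\frac12-\frac14)\ge\sqrt{an}/4$. Thus
$\E[D_n^*]\ge\sqrt{anK}/20$. \qed

A constant ratio ``in expectation'' may refer to the ratio of the expectations
or to the expectation of the ratio. We obtain both.

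\begin{corollary}\label{c:ratio}
In the setting of Theorem~\ref{t:main}, suppose that
$\sum_{i<h}\sqrt{m_{i+1}/m_i}=O(\sqrt{\log n})$, as is the case for every fixed
hierarchy. Then $\E[D_n]/\E[D_n^*]=O(1)$ and $\E[D_n/D_n^*]=O(1)$ as
$n\to\infty$.
\end{corollary}
\noindent{\sc Proof.} Theorem~\ref{t:main} gives $\|D_n\|=O(\sqrt{n\log n})$,
and Lemma~\ref{l:lower} gives the first claim. For the second, by
Cauchy--Schwarz, it suffices to show that $G=\sqrt n/D_n^*$ has
$\E[G^2]=O(1/\log n)$.

Let $\mu=\E[D_n^*]$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} bounds
the variance of a square-integrable function of independent variables by half
the sum of the mean squared changes caused by resampling one variable.
Resampling one of our $2n$ points changes $D_n^*$ by at most the distance that
point moves, whose mean square is $1/3$. So $\Var(D_n^*)\le n/3$, and
Chebyshev's inequality gives $\Prob(D_n^*<\mu/2)=O(1/\log n)$.

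Next, $\E[e^{-\theta|x_1-y_1|}]\le2\pi/\theta^2$ for $\theta>0$. A union bound
over permutations, with $\theta=2n/t$, gives
\[
\Prob(D_n^*\le t)\le n!\,e^{\theta t}(2\pi/\theta^2)^n\le(12t^2/n)^n
\qquad(t>0).
\]
Thus $\Prob(G\ge u)\le(12/u^2)^n$, and integration gives
$\E[G^2\mathbf 1_{G>4}]=O((3/4)^n)$. Altogether,
\[
\E[G^2]\le\frac{4n}{\mu^2}+16\,\Prob(D_n^*<\mu/2)+\E[G^2\mathbf 1_{G>4}]
=O(1/\log n).
\]
\qed

\section{Conclusion and Discussions}\label{sec:con}
The hierarchical distance guarantee of \cite{YCV}, including the matching
estimate on which it rests, follows from the identity \eqref{eq:key}, repeated
halving, and a count of leftover robots. We close with three comments.

\subsubsection*{An explicit matching}
The proof of Lemma~\ref{l:cut} works for any two submatchings that depend only
on the rescaled samples. Rescaling preserves the order of the coordinates.
Hence the bound $L_n$ holds for the matching obtained by recursively pairing
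the pivots, and no assignment problem has to be solved to achieve it.

\subsubsection*{Other distributions}
Our proof uses uniformity, which is the hypothesis of the theorem in
\cite{YCV}. The extension to an arbitrary common distribution, sketched in a
remark there, is not proved here. For that setting one should use \cite{Tal92}
or \cite{BL}.

\subsubsection*{Range-based communication}
It is also shown in \cite{YCV} that $\Theta(r^{-2}\log(1/r))$ uniform robots
with communication radius $r\to0$ are necessary and sufficient for connectivity
with arbitrarily high probability. Sufficiency is a union bound there: the
robots are connected if they occupy all $m=\lceil\sqrt5/r\rceil^2$ cells of a
grid, which fails with probability at most $me^{-n/m}$.

Necessity can be shortened by the standard second moment method, for which we
claim no novelty. Divide $Q$ into $B=\lfloor1/(3r)\rfloor^2\ge4$ equal square
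blocks. Let $Z$ count the blocks that contain exactly one robot, located in the
open central ninth. Such a robot is isolated. For $2\le n\le(B-1)\log B$,
concavity of the logarithm gives $\log n\ge(n-1)/(B-1)$, and so
\begin{align*}
\E[Z]&=\tfrac n9(1-\tfrac1B)^{n-1}\ge\tfrac n9e^{-(n-1)/(B-1)}\ge\tfrac19,\\
\E[Z(Z-1)]&=\tfrac{n(n-1)}{81}(1-\tfrac1B)(1-\tfrac2B)^{n-2}\le2\,\E[Z]^2 .
\end{align*}
For these $n$, the robots are therefore disconnected with probability at least
$\E[Z]^2/\E[Z^2]\ge1/11$.

\begin{thebibliography}{99}
\bibitem{YCV} J. Yu, S.-J. Chung, and P. G. Voulgaris, ``Target assignment in
robotic networks: Distance optimality guarantees and hierarchical strategies,''
arXiv:1308.3956.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal
matchings,'' \emph{Combinatorica}, vol.~4, pp.~259--264, 1984.
\bibitem{Tal92} M. Talagrand, ``The Ajtai--Koml\'os--Tusn\'ady matching theorem
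for general measures,'' in \emph{Probability in Banach Spaces, 8}.
Birkh\"auser, 1992.
\bibitem{MO} F. Mattesini and F. Otto, ``From combinatorics to partial
differential equations,'' arXiv:2505.10175.
\bibitem{Tal94} M. Talagrand, ``Matching theorems and empirical discrepancy
computations using majorizing measures,'' \emph{J. Amer. Math. Soc.}, vol.~7,
pp.~455--537, 1994.
\bibitem{AST} L. Ambrosio, F. Stra, and D. Trevisan, ``A PDE approach to a
2-dimensional matching problem,'' arXiv:1611.04960.
\bibitem{BL} S. G. Bobkov and M. Ledoux, ``A simple Fourier analytic proof of
the AKT optimal matching theorem,'' \emph{Ann. Appl. Probab.}, vol.~31,
pp.~2567--2584, 2021; arXiv:1909.06193.
\bibitem{AGGT} V. Armegioiu, M. Goldman, F. Grotto, and D. Trevisan, ``Exact
asymptotics for the 2D Euclidean random matching problem,'' arXiv:2609.08717.
\bibitem{Xu} Y. Xu, ``Random matching between distinct distributions in two
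dimensions,'' arXiv:2610.40509.
\bibitem{Ben} J. L. Bentley, ``Multidimensional binary search trees used for
associative searching,'' \emph{Commun. ACM}, vol.~18, pp.~509--517, 1975.
\bibitem{NIO} L. Nurbekyan, A. Iannantuono, and A. M. Oberman, ``No-collision
transportation maps,'' arXiv:1912.02317.
\bibitem{BB} F. Barthe and C. Bordenave, ``Combinatorial optimization over two
random point sets,'' arXiv:1103.2734.
\bibitem{GT} M. Goldman and D. Trevisan, ``Convergence of asymptotic costs for
random Euclidean matching problems,'' arXiv:2009.04128.
\bibitem{BL1} S. G. Bobkov and M. Ledoux, ``One-dimensional empirical measures,
order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math.
Soc.}, vol.~261, 2019.
\bibitem{DN} H. A. David and H. N. Nagaraja, \emph{Order Statistics}, 3rd~ed.
Wiley, 2003.
\bibitem{HMO} M. Huesmann, F. Mattesini, and F. Otto, ``There is no stationary
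cyclically monotone Poisson matching in 2d,'' arXiv:2109.13590.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\end{document}
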